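\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}

\title{Sequential Quantum Physics-Informed Neural Networks with Convex Losses Can Be Trained to Global Optimality in Classical Polynomial Time}
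\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Physics-Informed Neural Networks (QPINNs) are trained by local descent on a nonconvex landscape, so knowing that a good circuit exists does not tell us how to find it. We give a classical algorithm that finds one. It applies to Hadamard-test circuits that read the $D$ input variables one after another, with arbitrary unitaries on arbitrarily many qubits in between. This family contains the tensor-decomposed QPINNs of Wang, Lisser, Sreekumar and Toffano, for every tensor rank and every entangling layer. We assume that the loss is convex in the function, grows at most quadratically, and is averaged over a product measure. An example is the least-squares loss of a linear PDE with bounded data on a box. Using only point evaluations of the data, the algorithm returns a circuit of the family, with the prescribed degree $L$ and scaling factor $\Lambda$, whose loss is within $\eps$ of the global infimum. The number of real arithmetic operations is polynomial in $D$, $L$, $\Lambda$, $1/\eps$ and the size of the loss, and the circuit has logarithmically many qubits. A second version returns a tensor train and competes with all models of polynomial tensor rank and polynomial $L^2$ norm, whatever their scaling factor. For nonlinear equations that are near a linear one in the sense of Campanato, both versions are optimal up to a constant factor. This covers the power-utility Merton problem with bounded coefficients, position limits and any number of Ornstein--Uhlenbeck factors.
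\end{abstract}

\section{Introduction}

\paragraph{Classical challenges}
A portfolio problem with many market factors leads to a Hamilton--Jacobi--Bellman (HJB) equation in many variables \cite{Merton}. Physics-Informed Neural Networks (PINNs) avoid a grid by minimizing the residual of the equation over a parameterized family \cite{Raissi}. Low-rank tensor families are attractive because their size grows slowly with the dimension. They are not convex, however, and the usual optimizers may stop far from the best model.

\paragraph{Quantum opportunities}
Wang, Lisser, Sreekumar and Toffano \cite{WLST} implement sums of products of univariate polynomials by quantum signal processing (QSP) and read them out with a Hadamard test. They then add an entangling layer $e^{-iH}$. The resulting QPINN contains the low-rank models, and for general $H$ no efficient classical simulation of it is known.

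\paragraph{Quantum limitations}
The guarantees of \cite{WLST} concern existence. That work leaves open whether the model can be trained, and how the entangling layer should be designed so that expressivity does not destroy trainability. General results are discouraging: gradients can vanish exponentially \cite{McClean}, and optimizing circuit parameters is NP-hard even on logarithmically many qubits \cite{BK}. It is also unknown whether the best entangling layer reaches losses that classical algorithms cannot.

\paragraph{Our approach}
We enlarge the architecture by allowing entangling gates between all signal gates, while still reading the variables in order. The functions computed by these \emph{sequential circuits} form a convex set in a space of exponential dimension. Two facts make it possible to optimize over this set. First, as far as such functions can detect, the gradient of the loss is a tensor train of polynomial rank, and this train can be found from point evaluations. No low-rank assumption on the data of the PDE is needed. Second, the circuit that correlates best with a given tensor train is described by a small semidefinite program, from which its gates can be read off.

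\subsection*{Related works}
For wide QPINNs, Melchor Hernandez and De Palma \cite{MHDP} show that gradient flow stays close to its linearization. Classical surrogates \cite{SEM} and tensor-network kernels \cite{STJ} imitate or compete with quantum models having a given encoding. These results do not bound the time needed to reach the global optimum over trainable QSP phases and entangling gates. On the classical side, adaptive low-rank solvers with complexity guarantees use low-rank approximations of the operator and the data \cite{BD}. Separable PINNs are trained by local methods such as Gauss--Newton \cite{KE}.

Our proofs borrow several ideas. The closest precedent is the agnostic learner of Gopalan, Kalai and Klivans \cite{GKK}. It runs gradient descent over a Fourier $\ell_1$ ball and sparsifies each gradient with the algorithm of Kushilevitz and Mansour \cite{KM}. We follow this scheme with a smaller norm, and hence a larger class. Our compression sweep is a classical version of the improper learner for matrix product states of Bakshi et al.\ \cite{Bakshi}, which uses copies of a quantum state. It is also related to TT-SVD \cite{Oseledets} and to residual enrichment \cite{AMEn}. Estimators that exchange parts of two samples appear in \cite{KM,HGKM}. The semidefinite program uses the purification argument of Barnum, Saks and Szegedy \cite{BSS}. We apply it to the bond spaces of the compressed gradient, which makes its size polynomial.

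\subsection*{Main contribution}
Throughout, the loss is averaged over a product measure and satisfies the growth and access assumptions of Section~\ref{sec:framework}.
\begin{itemize}
\item For convex losses, sequential circuits can be trained to within $\eps$ of the global optimum in classical polynomial time, with no increase in degree or scaling factor. The output has logarithmically many qubits and can be evaluated classically. At polynomial scaling factor and inverse-polynomial accuracy, no entangling layer in \cite{WLST} therefore gives a superpolynomial advantage in minimizing such a loss.
\item A version with tensor-train output competes with all models of polynomial rank and norm, and with logarithmic-depth re-uploading circuits on a line.
\item Both versions extend, up to a constant factor, to nonlinear equations near a linear one. For a multi-factor Merton problem with position limits, the factor does not depend on the dimension, and the output gives a trading strategy with a utility guarantee.
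\end{itemize}

Section~\ref{sec:background} fixes the setting and Section~\ref{sec:main} states the general results. Section~\ref{sec:application} applies them to portfolio optimization, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Merton portfolio optimization}\label{sec:merton}
The market is driven by $d$ stationary factors,
\[
dY_t=-Y_t\,dt+\sqrt2\,dB_t,\qquad Y_0\sim N(0,I_d).
\]
At most $d$ risky assets are driven by a Brownian motion $W$ with $d\langle W,B\rangle_t=\varrho(t,Y_t)\,dt$ and $\|\varrho\|_{\rm op}\le1$. Wealth evolves by
\[
dX_t/X_t=\bigl(r(t,Y_t)+\pi_t\cdot\theta(t,Y_t)\bigr)dt+\pi_t\cdot dW_t,\qquad X_0=1.
\]
Here $r$ is the interest rate and $\theta$ is the market price of risk. With one asset, $\pi$ is the invested fraction times the volatility. The functions $r,\theta,\varrho$ are measurable, and $|r|,|\theta|\le C_0$. The investor maximizes $\E[X_T^\gamma/\gamma]$, where $\gamma<1$ and $\gamma\neq0$, over progressively measurable strategies with $|\pi_t|\le C_0$.

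Writing the value function as $x^\gamma w(t,y)/\gamma$ turns the HJB equation into $\Res(w)=0$ and $w(T,\cdot)=1$, where
\begin{align}
\Res(w)&=\partial_tw+\Delta w-y\cdot\nabla w+\gamma\,\mathsf H(t,y,w,\nabla w),\notag\\
\mathsf H(t,y,w,p)&=\max_{|\pi|\le C_0}\Bigl\{\bigl(r+\pi\cdot\theta-\tfrac{1-\gamma}2|\pi|^2\bigr)w+\sqrt2\,\pi\cdot\varrho p\Bigr\}.\label{eq:ham}
\end{align}
A maximizer can be taken parallel to $\theta w+\sqrt2\varrho p$, so it is explicit. The physics-informed loss is
\begin{equation}\label{eq:mloss}
\cL_{\rm M}(w)=\int_0^T\E\bigl[\Res(w)(t,Y_0)^2\bigr]dt+\E\bigl[(w(T,Y_0)-1)^2\bigr].
\end{equation}

\subsection{Quantum/classical PINN framework}\label{sec:framework}
Let $\mu=\mu_1\otimes\dots\otimes\mu_D$ be a product probability measure. Let $\cV_j\subset L^2(\mu_j)$ be real spaces of dimension at most $m$, and put
\[
\cH=\cV_1\otimes\dots\otimes\cV_D\subset L^2(\mu).
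\]
Unmarked norms and inner products of functions are those of $L^2$.

The loss depends on $u\in\cH$ through $Ju=(J_1u,\dots,J_Ku)$. Each $J_a=\bigotimes_jJ_{a,j}$ is a product of known linear maps $J_{a,j}:\cV_j\to L^2(\mu_j)$. Partial derivatives have this form. So do restrictions to a face of a box, if a boundary value is regarded as a constant function. We assume $\|J_a\|_{\rm op}\le\beta$ for some $\beta\ge1$.

\begin{definition}[Convex loss]\label{def:loss}
A convex loss is a functional
\[
\cL(u)=\int\ell(x,Ju(x))\,d\mu(x),
\]
where $\ell$ is measurable, $\ell(\cdot,0)$ is integrable and $\ell(x,\cdot)$ is convex. It is accessed through an oracle for a measurable subgradient $G(x,z)\in\partial_z\ell(x,z)$ with $|G(x,z)|\le\beta(1+|z|)$.
\end{definition}

Examples are the squared residual of a linear PDE with bounded data, including boundary penalties, and the Ritz energy. One oracle call amounts to evaluating the data at one point. The loss need not be convex in any circuit parameters.

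We count oracle calls and real arithmetic operations, and treat the standard matrix factorizations as polynomial-time operations. The univariate ingredients are assumed explicit. This means that we can evaluate the functions in $\cV_j$ and $J_{a,j}\cV_j$, we know their inner products, and we can sample from $\mu_j$ and from the normalized measure $f^2\mu_j$ for such a function $f$. We take $\eps\le1\le\Lambda$. The word \emph{polynomial} means bounded by a fixed power of
\[
\mathsf n=D+m+K+\beta+\Lambda+1/\eps.
\]

\subsection{Model variants}
Fix encoding angles $\omega_j(x_j)$. The choice in \cite{WLST} is $\omega_j=\arccos x_j$. Whenever we discuss circuits of degree $L\geq1$, we take $m=2L+1$ and let $\cV_j$ be the real trigonometric polynomials of degree at most $L$ in $\omega_j$.

Derivatives of bounded order and boundary values then have norms polynomial in $L$ in the usual settings. If $\mu_j$ is uniform on a fixed compact interval where $\omega_j$ is smooth and $\omega_j'\ne0$, Videnskii's inequality \cite[Section 5.1]{BE} gives $\|f'\|_\infty\le CL^2\|f\|_\infty$, and hence $\|f\|_\infty\le C'L\|f\|$. If $\mu_j$ is standard Gaussian and $\omega_j=x_j$, Bernstein's inequality applies, because the wrapped Gaussian density is bounded above and below.

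\begin{definition}[Sequential circuit]
Let $S(\omega)=\operatorname{diag}(e^{i\omega/2},e^{-i\omega/2})\otimes I$ act on $\C^2\otimes\C^q$. Put $n=2LD$ and $j(i)=\lceil i/(2L)\rceil$. A sequential circuit of degree $L$ and width $q$ consists of unitaries $U_0,\dots,U_n$ on this space, and computes
\[
f(x)=\re\,\langle0|U_nS(\omega_{j(n)})U_{n-1}\cdots U_1S(\omega_{j(1)})U_0|0\rangle .
\]
We write $\cS_L\subset\cH$ for the set of these functions, over all widths and all unitaries.
\end{definition}

A model with scaling factor $\Lambda$ is an element of $\Lambda\cS_L$. The Hadamard test estimates its value to accuracy $\eps$ with $O(\Lambda^2/\eps^2)$ shots. Polynomial $\Lambda$ is thus the regime in which this readout is efficient.

\begin{definition}[Tensor train and unfolding norm]
A tensor train of rank $R$ is a function $u(x)=A_1(x_1)\cdots A_D(x_D)$, where $A_j$ is a matrix with at most $R$ rows and columns and with entries in $\cV_j$. For $w\in L^2(\mu)$, let $w_{(j)}$ be the integral operator with kernel $w(x_{\le j},x_{>j})$. The unfolding norm is the largest of their trace norms,
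\[
\|w\|_*=\max_{1\le j\le D}\|w_{(j)}\|_1\ \ge\ \|w\|.
\]
We write $\cB_\Lambda=\{w\in\cH:\|w\|_*\le\Lambda\}$.
\end{definition}

\section{Main results}\label{sec:main}

\subsection{Training guarantee summary}
Table~\ref{tab} lists the guarantees. All the algorithms are classical and run in polynomial time. The next proposition identifies models with which they compete.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Loss & Competitors & Output & Loss attained & Reference\\
\midrule
Convex & $\Lambda\cS_L$ & circuit in $\Lambda\cS_L$ & ${\rm OPT}+\eps$ & Theorem~\ref{thm:circuit}\\
Convex & $\cB_\Lambda$ & tensor train & ${\rm OPT}+\eps$ & Theorem~\ref{thm:train}\\
Norm of a $\kappa$-near residual & either & as above & $\frac{1+\kappa}{1-\kappa}{\rm OPT}+\eps$ & Theorem~\ref{thm:near}\\
Merton loss \eqref{eq:mloss} & either & as above & $C\cdot{\rm OPT}+\eps$ & Theorem~\ref{thm:merton}\\
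\bottomrule
\end{tabular}
\caption{OPT is the infimum of the loss over the competitors.}\label{tab}
\end{table}

\begin{proposition}[Models covered]\label{prop:models}
\leavevmode
\begin{enumerate}
\item[(i)] Every QPINN and Quantum-inspired PINN of \cite{WLST} with degree $L$ and output scaling factor $\Lambda$ lies in $\Lambda\cS_L$. The tensor rank, the phases and the entangling layer are arbitrary.
\item[(ii)] The set $\cS_L$ is convex and symmetric, and $\Lambda\cS_L\subset\cB_\Lambda$. Widths add under convex combinations. A circuit of width $q$ computes a tensor train of rank at most $4q$.
\item[(iii)] If $w$ is a sum of $R$ products, or a tensor train of rank $R$, then $\|w\|_*\le\sqrt R\,\|w\|$.
\item[(iv)] Consider a circuit on $D$ blocks of qubits arranged on a line. Suppose that $x_j$ enters only through gates inside block $j$, and that the other gates are two-qubit gates, at most $c$ of which cross any cut between consecutive blocks. The expectation $w(x)$ of any Pauli string satisfies $\|w\|_*\le16^c$.
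\end{enumerate}
\end{proposition}

Appendix~\ref{app:models} contains the proof.

\subsection{Convex losses}

\subsubsection{Circuit output}
\begin{theorem}[Global training of sequential circuits]\label{thm:circuit}
Given a convex loss $\cL$ and parameters $L,\Lambda,\eps$, a randomized classical algorithm computes in polynomial time the gates of a sequential circuit of degree $L$ on $O(\log\mathsf n)$ qubits. With probability at least $0.99$, its function $f$ satisfies
\[
\cL(\Lambda f)\le\inf_{w\in\Lambda\cS_L}\cL(w)+\eps .
\]
\end{theorem}

The infimum ranges over circuits with any number of qubits and gates. It includes entangling layers that a quantum computer could not implement efficiently. The output is a sequential circuit, and need not have the particular layout of \cite{WLST}.

Each iteration of the algorithm has three steps.
\begin{enumerate}
\item Evaluate the data at pairs of points that share their last coordinates, and use the values to compress the gradient into a tensor train (Appendix~\ref{app:compress}).
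\item Take a gradient step in $\cH$.
\item Project approximately onto $\Lambda\cS_L$ by solving a sequence of semidefinite programs (Appendix~\ref{app:sdp}).
\end{enumerate}
The output is the average of the iterates. Appendix~\ref{app:training} completes the proof.

\subsubsection{Tensor-train output}
A low-rank polynomial can have an exponentially large scaling factor. The next theorem covers such models too.

\begin{theorem}[Global training against the unfolding norm]\label{thm:train}
Given a convex loss $\cL$ and parameters $\Lambda,\eps$, a randomized classical algorithm computes in polynomial time a tensor train $\hat u\in\cH$ of polynomial rank. With probability at least $0.99$,
\[
\cL(\hat u)\le\inf_{w\in\cB_\Lambda}\cL(w)+\eps .
\]
\end{theorem}

Two consequences involve no quantum circuits. The first turns a representation of the solution into an algorithm, without any regularity of the coefficients.

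\begin{corollary}[Elliptic equations with black-box data]\label{cor:elliptic}
Let $u^\star$ solve $-\nabla\cdot(a\nabla u)+cu=b$ weakly on the torus $(\R/2\pi\mathbb Z)^D$ with normalized measure. Suppose that $a$ is symmetric, that $c$ and the eigenvalues of $a$ lie in $[1/\beta_0,\beta_0]$, and that $|b|\le\beta_0$. If $\|u^\star\|_*\le\Lambda$ and $\|u^\star\|_{H^2}\le\Lambda$, then from point values of $a,b,c$ one can compute $\hat u$ with $\|\hat u-u^\star\|_{H^1}\le\eps$, with probability $0.99$, in time polynomial in $D,\beta_0,\Lambda,1/\eps$.
\end{corollary}

Both hypotheses on $u^\star$ hold if its Fourier coefficients satisfy the spectral Barron condition $\sum_k(1+|k|^2)|u^\star_k|\le\Lambda$.

\begin{corollary}[Agnostic learning with queries]\label{cor:agnostic}
Given query access to any $b:\{0,1\}^D\to\{0,1\}$, one can compute a randomized classifier in time polynomial in $D,R,1/\eps$. With probability $0.99$, its error under the uniform distribution is at most $\eps$ more than that of every halfspace, and of every width-$R$ read-once branching program in the order $x_1,\dots,x_D$.
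\end{corollary}

These three results are proved in Appendix~\ref{app:training}.

\subsection{Nonlinear equations}
Let $\cR(u)(x)=F(x,Ju(x))$ be a vector of residuals, and let $\cA u(x)=A(x)Ju(x)$ be a linear operator. We assume oracles for the measurable functions $F$ and $A$, with $|F(x,z)|\le\beta(1+|z|)$ and $\|A(x)\|_{\rm op}\le\beta$, and at most polynomially many components. Following Campanato \cite{Campanato}, we call $\cR$ \emph{$\kappa$-near} $\cA$ if
\begin{equation}\label{eq:near}
\|\cR(u)-\cR(w)-\cA(u-w)\|\le\kappa\|\cA(u-w)\|\qquad\text{for all }u,w\in\cH .
\end{equation}
Inequalities of this kind also underlie the theory of fully nonlinear HJB equations with Cordes coefficients \cite{SS}.

\begin{theorem}[Quasi-optimal training]\label{thm:near}
Suppose that \eqref{eq:near} holds with a known $\kappa<1$, and let $\mathcal C$ be $\Lambda\cS_L$ or $\cB_\Lambda$. In time polynomial in $\mathsf n$ and $1/(1-\kappa)$, a randomized classical algorithm computes $\hat u$ such that, with probability at least $0.99$,
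\[
\|\cR(\hat u)\|\le\frac{1+\kappa}{1-\kappa}\,\inf_{w\in\mathcal C}\|\cR(w)\|+\eps .
\]
In the first case $\hat u\in\Lambda\cS_L$ is given by a circuit on logarithmically many qubits. In the second it is a tensor train.
\end{theorem}

The proof is in Appendix~\ref{app:training}.

\subsection{Limits of the guarantee}
Some restriction on the equation is needed, and so is the restriction on how the variables are read.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(i)] There are explicit second-order systems, Lipschitz in the derivatives, for which the following task is NP-hard. Given that some $w\in D\cS_1$ has zero least-squares loss, find a tensor train with loss at most $1/4$.
\item[(ii)] Allow circuits to read the variables in two passes. There is a family of convex least-squares losses, each with optimum $0$ at $\Lambda=1$, on which every classical algorithm making at most $2^{D-1}$ queries has worst-case expected loss at least $1/2$.
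\end{enumerate}
\end{proposition}

Both parts are proved in Appendix~\ref{app:limits}.

\section{Application to portfolio optimization}\label{sec:application}

\subsection{Configuration}
We take the market of Section~\ref{sec:merton}, with $D=d+1$ variables $(t,y)$. The measure is uniform in $t$ and Gaussian in $y$, and the encoding angles are $t/T$ and $y_j$. The algorithm sees $r,\theta,\varrho$ only through point values.

\subsection{HJB PDE with many factors}
\begin{theorem}\label{thm:merton}
Fix $\gamma,C_0,T$. There is a constant $C$, independent of $d,L,\Lambda$, with the following property. Let $\mathcal C$ be $\Lambda\cS_L$ or $\cB_\Lambda$. In time polynomial in $d,L,\Lambda,1/\eps$, a randomized classical algorithm computes a model $\hat w$, of the form described in Theorem~\ref{thm:near}, such that with probability at least $0.99$
\[
\cL_{\rm M}(\hat w)\le C\inf_{w\in\mathcal C}\cL_{\rm M}(w)+\eps .
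\]
Let $\hat\pi(t,y)$ be a measurable maximizer in \eqref{eq:ham} at $(\hat w,\nabla\hat w)$. Then
\[
\sup_\pi\E\bigl[(X^\pi_T)^\gamma/\gamma\bigr]-\E\bigl[(X^{\hat\pi}_T)^\gamma/\gamma\bigr]\le C\sqrt{\cL_{\rm M}(\hat w)} .
\]
\end{theorem}

Appendix~\ref{app:merton} contains the proof.

\subsection{Financial interpretation}
Suppose that some QPINN with polynomial degree and scaling factor has loss $\delta$, for some unknown entangling layer. A classical computer then finds in polynomial time a feedback strategy whose expected utility is within $O(\sqrt{\delta+\eps})$ of the optimum. The expectation includes the stationary initial state of the factors. The position at any time is obtained by evaluating a tensor train and its gradient.

\section{Conclusion}\label{sec:conclusion}
For convex losses over product measures, allowing entangling gates between the signal gates resolves the trade-off raised in \cite{WLST}. The enlarged family contains every model of that work, and its global optimum can be approached in polynomial time. The same argument shows that logarithmically many qubits suffice. For these losses, a superpolynomial quantum advantage must come from a feature outside our hypotheses, such as reading a variable again after other variables.

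Several restrictions remain. The polynomial in our running time has high degree, and we have not studied finite precision or run experiments. For the Merton problem we obtain a constant factor, for the reduced equation with position limits. The loss used in the experiments of \cite{WLST}, in which the equation is multiplied by $\partial_x^2v$, is not covered. It would be interesting to treat that loss, and to allow an unknown order of the variables.

\appendix

\section{Model variants derivation}\label{app:models}
Write $y=x_{\le j}$ and $z=x_{>j}$. Suppose that $w(y,z)=\re\ip{a(y)}{b(z)}$ for Hilbert-space-valued functions $a,b$. Then $w_{(j)}$ is a product of two Hilbert--Schmidt operators, so
\begin{equation}\label{eq:factor}
\|w_{(j)}\|_1\le\|a\|\,\|b\| .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
(i) The model of \cite{WLST} is $\Lambda\re\langle v|V_c(x)e^{-iH}|v\rangle$, where $|v\rangle$ is a fixed state and $V_c(x)=V_D(x_D)\cdots V_1(x_1)$. The factor $V_j$ applies to one qubit a QSP sequence with $L$ or $L-1$ gates $R_x(-2\omega_j)$. Its phases are selected by the rank register and a parity qubit. All branches can share the signal gates. Thus $V_j$ alternates input-independent unitaries with $L$ gates $R_x(-2\omega_j)$, one of which is controlled by the parity qubit.

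Up to Hadamard gates and swaps, $R_x(-2\omega)$ equals $S(\omega)^2$. Since $SXSX=I$, the controlled version is $S\tilde XS\tilde X$, where $\tilde X$ flips the signal qubit when the control is off. So $V_j$ uses $2L$ gates $S(\omega_j)$. The state $|v\rangle$ and the layer $e^{-iH}$ are absorbed into $U_0$ and $U_n$.

(ii) Replacing $U_0$ by $-U_0$ changes the sign. For a convex combination with weights $\lambda_k$, take the direct sum of the circuits over their $\C^q$ factors. Use $\bigoplus_k\sqrt{\lambda_k}|0\rangle$ as the initial and final vector, and absorb its preparation into $U_0,U_n$. Cutting a circuit after the gates of variable $j$ gives \eqref{eq:factor} with unit vectors, so $\|f\|_*\le1$. Finally, the circuit is a product of complex matrices of size $2q$, one per variable, whose real forms have size $4q$.

(iii) Every unfolding has rank at most $R$ and Hilbert--Schmidt norm $\|w\|$.

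(iv) A two-qubit unitary has $16$ Pauli coefficients whose squared moduli sum to $1$, so their moduli sum to at most $4$. Expand the gates crossing a cut, both in the circuit and in its adjoint. This writes $w$ as a combination of products $a(y)b(z)$ with $|a|,|b|\le1$ and total weight at most $4^{2c}$.
\end{proof}

\section{Gradient compression}\label{app:compress}
Write $\cV_{\le j}=\cV_1\otimes\dots\otimes\cV_j$, and define $\cV_{>j}$ likewise. We use standard facts about tensor trains \cite{Oseledets}. Sums and inner products are computable in polynomial time. From a train $u$ of rank $R$ one can compute the column spaces $E_j\subset\cV_{\le j}$ of its unfoldings. They satisfy
\[
E_0=\R,\qquad E_j\subset E_{j-1}\otimes\cV_j,\qquad \dim E_j\le R\ \ (j\geq1),\qquad E_D=\R u .
\]
Conversely, the elements of any spaces nested in this way are tensor trains, with rank bounded by the dimensions.

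One can also sample from the normalized measure $(J_au)^2\mu$, one coordinate at a time \cite{FV}. Indeed, $J_au$ is a train with entries in the spaces $J_{a,j}\cV_j$. Each conditional density is therefore a computable sum of squares of functions in such a space.

\subsection{The sweep}
\begin{lemma}\label{lem:sweep}
Let $g\in\cH$, let $u$ be a given train of rank $R\geq0$, and let $\tau>0$. Suppose that for each $j$ there is a positive semidefinite bilinear form $\rho_j$ on $\cV_{\le j}$ with
\begin{equation}\label{eq:dominate}
\tr\rho_j\le\Gamma^2,\qquad\|g_{(j)}^\top e\|^2\le\rho_j(e,e)\quad\text{for all }e\in\cV_{\le j}.
\end{equation}
Suppose that $\rho_j(e,e')$, and $\ip ge$ when $j=D$, can be estimated for unit trains $e,e'$. Then one can compute a train $h$ with $\|h\|\le\Gamma+\tau$ such that
\[
|\ip{g-h}u|\le\tau\|u\|,\qquad|\ip{g-h}w|\le(D+1)\tau\|w\|_*\quad\text{for all }w\in\cH .
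\]
Every linear combination of $u$ and $h$ has rank at most $R+4\Gamma^2/\tau^2$. The running time, the number of estimates and their inverse accuracy are polynomial in $D,m,R,\Gamma,1/\tau$.
\end{lemma}

\begin{proof}
Let $E_j$ be the spaces of $u$. We construct spaces $F_j$ with $F_0=\R$ and $E_j\subset F_j\subset F_{j-1}\otimes\cV_j$.

Given $F_{j-1}$, let $Q_j$ be the orthogonal complement of $E_j$ in $F_{j-1}\otimes\cV_j$. Estimate the matrix of $\rho_j$ on $Q_j$ entry by entry, obtaining a symmetric matrix within $\tau^2/4$ of it in operator norm. Let $F_j$ be spanned by $E_j$ and the eigenvectors of the estimate with eigenvalue at least $\tau^2/2$. Let $N_j$ be spanned by the other eigenvectors.

Each retained unit eigenvector has $\rho_j(e,e)\ge\tau^2/4$. By the trace bound there are at most $4\Gamma^2/\tau^2$ of them. Each unit vector in $N_j$ has $\rho_j(e,e)\le\tau^2$. Writing $P$ for orthogonal projections, \eqref{eq:dominate} gives
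\[
\|P_{N_j}g_{(j)}\|_{\rm op}\le\tau .
\]
Since $F_{j-1}\otimes\cV_j=F_j\oplus N_j$, we have the orthogonal decomposition
\[
\cH=F_D\oplus\bigoplus_{j=1}^D\bigl(N_j\otimes\cV_{>j}\bigr).
\]
By duality between the operator and trace norms,
\[
|\ip{g-P_{F_D}g}w|\le\sum_j\|P_{N_j}g_{(j)}\|_{\rm op}\|w_{(j)}\|_1\le D\tau\|w\|_* .
\]
Also $\ip{g-P_{F_D}g}u=0$, because $u\in F_D$. Estimate the coefficients of $g$ in an orthonormal basis of $F_D$ to obtain $h\in F_D$ with $\|h-P_{F_D}g\|\le\tau$. Finally, $\|g\|\le\Gamma$ by \eqref{eq:dominate}.
\end{proof}

If $g$ is itself a given train, we can use $\rho_j(e,e')=\ip{g_{(j)}^\top e}{g_{(j)}^\top e'}$ and $\Gamma=\|g\|$, and compute everything exactly.

\subsection{Estimation from point values}
Let $G$ be measurable with $|G(x,z)|\le\beta(1+|z|)$. For $u\in\cH$, define $g[u]\in\cH$ by
\begin{equation}\label{eq:gradient}
\ip{g[u]}w=\int G(x,Ju(x))\cdot Jw(x)\,d\mu(x)\qquad(w\in\cH).
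\end{equation}
The exact Gram form of $g[u]$ involves a projection onto $\cV_{>j}$, whose kernel can have exponentially large $L^1$ norm. We therefore estimate a larger form in which this projection is omitted.

\begin{lemma}\label{lem:sample}
Let $u$ be a train with $\|u\|\le\Lambda$. Then $g=g[u]$ satisfies \eqref{eq:dominate} with a polynomial $\Gamma$ that does not depend on $u$. Each estimate in Lemma~\ref{lem:sweep} can be made to accuracy $\zeta$, with failure probability at most $\zeta$, in time polynomial in $\mathsf n$, $1/\zeta$ and the ranks involved.
\end{lemma}

\begin{proof}
Rescale each nonzero $J_{a,j}$ to have norm $1$, and absorb the scalars $\|J_a\|_{\rm op}$ into $G$. This replaces $\beta$ by at most $\beta^3$. So we may assume that all $J_{a,j}$ are contractions. Put
\[
\varphi(x)=G(x,Ju(x)),\qquad p(x)=\frac{1+|Ju(x)|^2}{1+\|Ju\|^2},\qquad\Theta=2\beta^2(1+K\Lambda^2).
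\]
Then $p\mu$ is a probability measure from which we can sample. Moreover $|\varphi|^2\le\Theta p$, and hence $\|\varphi\|^2\le\Theta$.

Fix $j$, write $x=(y,z)$ with $y=x_{\le j}$, and factor $J_a=J_a^\le\otimes J_a^>$. Define
\[
(T_ae)(z)=\int(J_a^\le e)(y)\,\varphi_a(y,z)\,d\mu(y),\qquad\rho_j(e,e')=K\sum_a\ip{T_ae}{T_ae'} .
\]
The map $T_a$ is a contraction followed by the integral operator with kernel $\varphi_a$. Hence $\tr\rho_j\le K\|\varphi\|^2\le K\Theta=:\Gamma^2$. By \eqref{eq:gradient}, $g_{(j)}^\top e=\sum_a(J_a^>)^*T_ae$. The Cauchy--Schwarz inequality now gives \eqref{eq:dominate}.

To estimate $\ip{T_ae}{T_ae'}$, put $f=J_a^\le e$, $f'=J_a^\le e'$ and $p'=(1+f'^2)/(1+\|f'\|^2)$. Then $\|f\|\le1$ and $f'^2\le2p'$. Draw $(y,z)$ with density $p$ and, independently, $y'$ with density $p'$. The random variable
\[
Z=\frac{f(y)\,\varphi_a(y,z)\,f'(y')\,\varphi_a(y',z)}{p(y,z)\,p'(y')}
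\]
uses two oracle calls and has mean $\ip{T_ae}{T_ae'}$. Its second moment is
\[
\E Z^2=\iiint f(y)^2\,\frac{\varphi_a(y,z)^2}{p(y,z)}\,\frac{f'(y')^2}{p'(y')}\,\varphi_a(y',z)^2\,d\mu(y)\,d\mu(y')\,d\mu(z)\le2\Theta\|f\|^2\|\varphi_a\|^2\le2\Theta^2 .
\]
Similarly, $\ip ge=\sum_a\ip{\varphi_a}{J_ae}$. If $x$ has density $p$, then $\varphi_a(x)J_ae(x)/p(x)$ is an unbiased estimate of the $a$th term, with second moment at most $\Theta$. Averaging independent samples and applying Chebyshev's inequality completes the proof.
\end{proof}

\section{Optimization over sequential circuits}\label{app:sdp}

\subsection{Linear optimization}
\begin{lemma}\label{lem:sdp}
Let $h$ be a train of rank $R$ with $\|h\|=1$, and let $0<\delta\le1$. In time polynomial in $D,L,R,1/\delta$ one can compute a sequential circuit of width $q=(2L+1)R$ whose function $f$ satisfies
\[
\ip hf\ge M-\delta,\qquad\text{where }M=\sup_{f'\in\cS_L}\ip h{f'} .
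\]
\end{lemma}

\begin{proof}
\emph{Step 1: the correlation as a product of contractions.}
Let $E_j$ be the complexified spaces of $h$. Identify $E_D$ with $\C$ by sending $h$ to $1$. For $0\le l\le2L$, let $\mathcal T_{j,l}\subset L^2(\mu_j;\C)$ be spanned by the functions $e^{ik\omega_j/2}$ with $k=-l,-l+2,\dots,l$. Thus $\mathcal T_{j,0}=\C$, and $\mathcal T_{j,2L}$ is the complexification of $\cV_j$.

For $i=2L(j-1)+l$ with $0\le l<2L$, define the bond space $\mathcal X_i=E_{j-1}\otimes\mathcal T_{j,l}$. Put $\mathcal X_n=E_D$. All bond spaces have dimension at most $q$.

For $s=\pm1$, let $C_i(s):\mathcal X_{i-1}\to\mathcal X_i$ be multiplication by $\exp(\mathrm is\omega_{j(i)}/2)$, followed by the projection onto $E_{j(i)}$ when $2L$ divides $i$. These maps are contractions. Since the spaces $E_j$ are nested,
\[
C_n(s_n)\cdots C_1(s_1)=\int h\,\prod_{i=1}^n\exp(\mathrm is_i\omega_{j(i)}/2)\,d\mu .
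\]
Write $S(\omega)=\sum_se^{\mathrm is\omega/2}P_s$, where $P_\pm$ project onto the two basis states of the signal qubit. The operator $\Xi_i=\sum_sC_i(s)\otimes P_s$ is a contraction. Expanding the signal gates shows that every circuit satisfies
\begin{equation}\label{eq:amp}
\ip hf=\re\,\langle0|U_n\Xi_nU_{n-1}\cdots\Xi_1U_0|0\rangle ,
\end{equation}
where the $U_i$ act trivially on the bond spaces.

\emph{Step 2: a convex program.}
For $1\le i\le n$, consider positive semidefinite matrices $X_i^\pm$ on $\mathcal X_{i-1}$ with $\tr(X_i^++X_i^-)\le1$. Define
\[
\sigma_0=1,\qquad\sigma_i=\sum_sC_i(s)X_i^sC_i(s)^*,\qquad d_i=\|X_i^++X_i^--\sigma_{i-1}\|_1 .
\]
Note that $\sigma_n$ is a number in $[0,1]$.

A circuit of any width gives such matrices. Put $\psi_0=|0\rangle$ and $\psi_i=\Xi_iU_{i-1}\psi_{i-1}$, and let $X_i^s$ be the reduced density matrix of $P_sU_{i-1}\psi_{i-1}$ on the bond space. Since $P_+P_-=0$, the reduced matrix of $\psi_i$ is $\sigma_i$. Hence all $d_i$ vanish. By \eqref{eq:amp}, $|\ip hf|\le\|\psi_n\|=\sqrt{\sigma_n}$.

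Set $\zeta=\delta/(n+1)$. The concave function
\[
\sigma_n-2\zeta^{-2}\sum_id_i
\]
therefore has maximum at least $M^2$. Its Lipschitz constant and the diameter of its domain are polynomial, and projection onto the domain requires only eigendecompositions. Projected subgradient ascent thus finds a point within $\zeta^2$ of the maximum in polynomial time. At this point $\sigma_n\ge M^2-\zeta^2$. The penalty is at most $1+\zeta^2\le2$, so $d_i\le\zeta^2$ for all $i$.

\emph{Step 3: recovering the gates.}
Purify each $X_i^s$ with an ancilla $\C^q$, attach the signal state $|s\rangle$, and sum over $s$. This gives a vector $\xi_i\in\mathcal X_{i-1}\otimes\C^2\otimes\C^q$ that purifies $X_i^++X_i^-$. The vector $\Xi_i\xi_i$ purifies $\sigma_i$.

Up to a unitary on the purifying register, a purification of $\sigma$ is the vectorization of $\sigma^{1/2}$. This unitary is found from a singular value decomposition. The Powers--St{\o}rmer inequality states that $\|\sigma^{1/2}-\sigma'^{1/2}\|_2^2\le\|\sigma-\sigma'\|_1$. We can therefore compute unitaries on $\C^2\otimes\C^q$ with
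\[
\|U_0|0\rangle-\xi_1\|\le\zeta,\qquad\|U_i\Xi_i\xi_i-\xi_{i+1}\|\le\zeta\ \ (1\le i<n),\qquad U_n\Xi_n\xi_n=\sqrt{\sigma_n}\,|0\rangle .
\]
All operators in \eqref{eq:amp} are contractions, so these errors add. The circuit satisfies $\ip hf\ge\sqrt{\sigma_n}-n\zeta\ge M-(n+1)\zeta$.
\end{proof}

\subsection{Approximate projection}
\begin{lemma}\label{lem:project}
Let $b$ be a train with $\|b\|\le2\Lambda$, and let $b^\circ$ be its nearest point in the closure of $\Lambda\cS_L$. For $0<\delta\le1$, one can compute $v\in\Lambda\cS_L$ with $\|v-b^\circ\|\le\delta$. The width of its circuit is polynomial in $D,L,\Lambda,1/\delta$ and does not depend on the rank of $b$. The time is polynomial in these quantities and that rank.
\end{lemma}

\begin{proof}
We use the Frank--Wolfe method \cite{Jaggi}, starting from $v_0=0$. Given $v_k\in\Lambda\cS_L$, the train $g=b-v_k$ has norm at most $3\Lambda$. Apply Lemma~\ref{lem:sweep} to $g$, with $u=0$ and $\tau=\delta^2/(16(D+1)\Lambda)$. It gives $h$ of rank at most $36\Lambda^2/\tau^2$ with $|\ip{g-h}w|\le\delta^2/16$ on $\Lambda\cS_L\subset\cB_\Lambda$.

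By Lemma~\ref{lem:sdp}, after rescaling, we can maximize $\ip h\cdot$ over $\Lambda\cS_L$ to within $\delta^2/8$. (If $h=0$, take the zero function.) The result $a_k\in\Lambda\cS_L$ has polynomial width, independent of $k$ and of the rank of $b$, and satisfies
\[
\ip{b-v_k}{a_k}\ge\ip{b-v_k}{b^\circ}-\delta^2/4 .
\]
Set $\alpha=1/(k+1)$ and $v_{k+1}=(1-\alpha)v_k+\alpha a_k$. Put $\Delta_k=\|v_k-b\|^2-\|b^\circ-b\|^2$. Expanding the square and using $2\ip{v_k-b}{b^\circ-v_k}\le-\Delta_k$, we get
\[
\Delta_{k+1}\le(1-\alpha)\Delta_k+\alpha\delta^2/2+4\alpha^2\Lambda^2 .
\]
Multiplying by $k+1$ and summing gives $\Delta_k\le\delta^2/2+4\Lambda^2(1+\log k)/k$. This is at most $\delta^2$ for a polynomial $k$. By convexity of $\Lambda\cS_L$, we have $\|v_k-b^\circ\|^2\le\Delta_k$. The width of $v_k$ is the sum of the widths of $a_0,\dots,a_{k-1}$.
\end{proof}

\section{Training guarantees derivation}\label{app:training}
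The three general theorems follow from one statement, in which $G$ need not be a gradient.

\begin{lemma}\label{lem:regret}
Let $G$ be measurable with $|G(x,z)|\le\beta(1+|z|)$, and let $\mathcal C$ be $\Lambda\cS_L$ or $\cB_\Lambda$. In polynomial time one can compute trains $u_1,\dots,u_N$ such that, with probability at least $0.99$,
\[
\frac1N\sum_{t=1}^N\ip{g[u_t]}{u_t-w}\le\eps\qquad\text{for all }w\in\mathcal C .
\]
If $\mathcal C=\Lambda\cS_L$, every $u_t$ lies in $\mathcal C$ and is given by a circuit of polynomial width.
\end{lemma}

\begin{proof}
We run online gradient descent \cite{Zinkevich} with compressed gradients. Take $\Gamma$ from Lemma~\ref{lem:sample} and set
\[
\tau=\frac{\eps}{3(D+2)\Lambda},\qquad N=\Bigl\lceil\frac{9\Lambda^2(\Gamma+1)^2}{\eps^2}\Bigr\rceil,\qquad\eta=\frac{\Lambda}{(\Gamma+1)\sqrt N},\qquad\delta=\frac{\eps\eta}{6\Lambda}.
\]
Start from $u_1=0$. Given $u_t$ with $\|u_t\|\le\Lambda$, apply Lemmas~\ref{lem:sweep} and~\ref{lem:sample} to $g[u_t]$ and $u_t$. They give $h_t$ with $\|h_t\|\le\Gamma+1$ and
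\begin{equation}\label{eq:bias}
|\ip{g[u_t]-h_t}{u_t-w}|\le(D+2)\tau\Lambda=\eps/3\qquad(w\in\cB_\Lambda).
\end{equation}
Put $b_t=u_t-\eta h_t$, so that $\|b_t\|\le2\Lambda$.

If $\mathcal C=\cB_\Lambda$, obtain $u_{t+1}$ by projecting $b_t$ onto the $L^2$ ball of radius $\Lambda$. This is a rescaling, so the rank grows by at most $4\Gamma^2/\tau^2$ per step. If $\mathcal C=\Lambda\cS_L$, obtain $u_{t+1}$ from $b_t$ by Lemma~\ref{lem:project}. Its width then has a polynomial bound independent of $t$.

In both cases $\|u_{t+1}\|\le\Lambda$. Moreover, $u_{t+1}$ is within $\delta$ of the projection of $b_t$ onto a closed convex subset of that ball containing $\mathcal C$. Hence, for $w\in\mathcal C$,
\[
\|u_{t+1}-w\|^2\le\|u_t-\eta h_t-w\|^2+4\Lambda\delta .
\]
Expanding and summing over $t$ gives
\[
\frac1N\sum_t\ip{h_t}{u_t-w}\le\frac{\Lambda^2}{2\eta N}+\frac{\eta(\Gamma+1)^2}2+\frac{2\Lambda\delta}\eta\le\frac{2\eps}3 .
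\]
Adding \eqref{eq:bias} proves the inequality.

The algorithm stops if a sweep exceeds its rank bound, so it makes polynomially many estimates. Each uses fresh samples. By Lemma~\ref{lem:sample} and a union bound, all of them are accurate with probability at least $0.99$, at polynomial cost.
\end{proof}

In each of the following proofs the output is $\hat u=\frac1N\sum_tu_t$. It is a train of polynomial rank. If $\mathcal C=\Lambda\cS_L$, then by Proposition~\ref{prop:models}(ii) it lies in $\mathcal C$ and has polynomial width, so its circuit uses logarithmically many qubits.

\begin{proof}[Proof of Theorems~\ref{thm:circuit} and~\ref{thm:train}]
Apply Lemma~\ref{lem:regret} to the subgradient $G$. By convexity, for every $w\in\mathcal C$,
\[
\cL(\hat u)-\cL(w)\le\frac1N\sum_t\bigl(\cL(u_t)-\cL(w)\bigr)\le\frac1N\sum_t\ip{g[u_t]}{u_t-w}\le\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
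Apply Lemma~\ref{lem:regret} to $G=A^\top F$, with $\beta^2$ in place of $\beta$ and accuracy $\eps'=(1-\kappa)^2\eps^2/8$. Fix $w\in\mathcal C$, and put $b=\cR(w)$ and $e_t=\cA(u_t-w)$. By \eqref{eq:near},
\[
\ip{g[u_t]}{u_t-w}=\ip{\cR(u_t)}{e_t}\ge\ip b{e_t}+(1-\kappa)\|e_t\|^2 .
\]
The right side is convex in $e_t$. Hence $e=\cA(\hat u-w)$ satisfies $\ip be+(1-\kappa)\|e\|^2\le\eps'$, which implies
\[
\|b+(1-\kappa)e\|^2+(1-\kappa)^2\|e\|^2\le\|b\|^2+2\eps' .
\]
Using \eqref{eq:near} once more,
\[
\|\cR(\hat u)\|\le\|b+e\|+\kappa\|e\|\le\|b+(1-\kappa)e\|+2\kappa\|e\|\le\frac{1+\kappa}{1-\kappa}\bigl(\|b\|+\sqrt{2\eps'}\bigr).
\]
The choice of $\eps'$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:elliptic}]
Take $\omega_j=x_j$, and let $w$ be the orthogonal projection of $u^\star$ onto $\cH$. This projection is a tensor product of contractions, so $w\in\cB_\Lambda$. Parseval's identity gives $\|w-u^\star\|_{H^1}\le\Lambda/L$.

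The Ritz energy $\cL(u)=\int(\frac12\nabla u\cdot a\nabla u+\frac12cu^2-bu)\,d\mu$ is a convex loss. The difference $\cL(u)-\cL(u^\star)$ lies between $1/(2\beta_0)$ and $\beta_0/2$ times $\|u-u^\star\|_{H^1}^2$. Theorem~\ref{thm:train} with accuracy $\eps^2/(4\beta_0)$ gives
\[
\|\hat u-u^\star\|_{H^1}^2\le\beta_0^2\Lambda^2/L^2+\eps^2/2 .
\]
Take $L=\lceil2\beta_0\Lambda/\eps\rceil$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
Let $\cV_j$ consist of all functions on $\{0,1\}$. A branching program of width $R$ has unfolding norm at most $\sqrt R$, by Proposition~\ref{prop:models}(iii).

Across a cut, a halfspace is the indicator of $s(y)\ge s'(z)$. Replacing values by their positions in increasing order, we may assume that $s,s'$ are $(D+1)$-bit integers. Either they are equal, or they first differ at a bit where $s$ has a $1$. The indicator of each of these $D+2$ events is an inner product of a vector depending on $y$ and a vector depending on $z$, both of norm at most $1$. By \eqref{eq:factor}, the unfolding norm is at most $D+2$.

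Apply Theorem~\ref{thm:train} with $\ell(x,z)=|z-b(x)|$ and $\Lambda=\max(D+2,\sqrt R)$. Predict $1$ with probability equal to $\hat u(x)$ clipped to $[0,1]$. The error is at most $\cL(\hat u)$.
\end{proof}

\section{Merton portfolio optimization derivation}\label{app:merton}
\begin{proof}[Proof of Theorem~\ref{thm:merton}]
Write $\mathcal O=\Delta-y\cdot\nabla$. The loss involves $2d+3$ product operators: the identity, $\partial_t$, evaluation at $t=T$, and $\partial_j$ and $\partial_j^2-y_j\partial_j$ for each $j$. Their norms are polynomial in $L$. By \eqref{eq:ham}, $\gamma\mathsf H$ vanishes at $(w,p)=0$ and is Lipschitz in $(w,p)$, with a constant $C_1$ depending only on $\gamma$ and $C_0$.

\emph{Nearness.} Set $\lambda=2\max(1,C_1^2)$ and define
\begin{align*}
\cR(w)&=\bigl(\sqrt Te^{\lambda t}\Res(w),\ \sqrt\lambda e^{\lambda T}(w(T,\cdot)-1)\bigr),\\
\cA w&=\bigl(\sqrt Te^{\lambda t}(\partial_t+\mathcal O)w,\ \sqrt\lambda e^{\lambda T}w(T,\cdot)\bigr).
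\end{align*}
For $u,w\in\cH$, put $z=e^{\lambda t}(u-w)$ and $f=\partial_tz-\lambda z+\mathcal Oz$. Let $|\cdot|_2$ be the Gaussian $L^2$ norm in $y$. Gaussian integration by parts gives $\E[z\,\mathcal Oz]=-|\nabla z|_2^2$. Multiplying $f$ by $z$ and integrating, we obtain
\[
\int_0^T\bigl(\lambda|z|_2^2+|\nabla z|_2^2\bigr)dt\le\tfrac12|z(T)|_2^2+\int_0^T|f|_2|z|_2\,dt .
\]
Since $|f|_2|z|_2\le|f|_2^2/(2\lambda)+\lambda|z|_2^2/2$ and $\lambda\ge2$,
\[
\int_0^T\bigl(|z|_2^2+|\nabla z|_2^2\bigr)dt\le\frac1{2\lambda}\Bigl(\int_0^T|f|_2^2\,dt+\lambda|z(T)|_2^2\Bigr)=\frac{\|\cA(u-w)\|^2}{2\lambda}.
\]
Thus \eqref{eq:near} holds with $\kappa=C_1/\sqrt{2\lambda}\le1/2$. We also have
\[
\cL_{\rm M}(w)\le\|\cR(w)\|^2\le\lambda e^{2\lambda T}\cL_{\rm M}(w).
\]
Theorem~\ref{thm:near} with accuracy $\sqrt{\eps/2}$ gives the first claim, with constant $18\lambda e^{2\lambda T}$.

\emph{The strategy.} For any admissible $\pi$, It\^o's formula shows that the drift of $X_t^\gamma\hat w(t,Y_t)/\gamma$ is
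\[
\frac{X_t^\gamma}\gamma(\partial_t+\mathcal O)\hat w+X_t^\gamma\Bigl\{\bigl(r+\pi\cdot\theta-\tfrac{1-\gamma}2|\pi|^2\bigr)\hat w+\sqrt2\,\pi\cdot\varrho\nabla\hat w\Bigr\}\le\frac{X_t^\gamma}\gamma\Res(\hat w).
\]
Equality holds for $\hat\pi$. The bounds on $r,\theta,\pi$ give $\sup_{t\le T}\E X_t^{2\gamma}\le C_2$, where $C_2$ depends only on $\gamma,C_0,T$. The functions $\hat w$ and $\nabla\hat w$ are bounded, so the stochastic integrals have mean zero.

Each $Y_t$ is standard Gaussian. Applying the Cauchy--Schwarz inequality to the residual and to the terminal error therefore gives
\[
\E[X_T^\gamma/\gamma]\le\E[\hat w(0,Y_0)]/\gamma+C_3\sqrt{\cL_{\rm M}(\hat w)},
\]
with $C_3=\sqrt{C_2(T+1)}/|\gamma|$. For $\hat\pi$, the reverse inequality holds with $-C_3$ in place of $C_3$. Subtracting proves the second claim.
\end{proof}

\section{Lower bounds derivation}\label{app:limits}
\begin{proof}[Proof of Proposition~\ref{prop:limits}]
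(i) Let $\mu$ be uniform on $[-\frac12,\frac12]^D$, with $\omega_j=\arccos x_j$ and $L=1$. Take a 3-CNF formula in $D$ variables. For a clause $c$, let $Z_c$ be the set of $z\in\R^D$ such that $z_j\ge1$ for some positive literal $j$ of $c$, or $z_j\le-1$ for some negative literal $j$ of $c$. Consider the system
\[
\nabla^2u=0,\qquad\dist(\nabla u,Z_c)=0\quad\text{for every clause }c,
\]
with the sum of the mean squared residuals as its loss.

A satisfying assignment $s\in\{\pm1\}^D$ gives the exact solution $\sum_js_jx_j$. This lies in $D\cS_1$, because $x_j=\re\langle0|S(\omega_j)^2|0\rangle$ and the other variables can be cancelled using $SXSX=I$.

Conversely, let $u$ be a train with loss at most $1/4$, and compute $\bar z=\int\nabla u\,d\mu$. The Poincar\'e inequality on the unit cube gives $\|\nabla u-\bar z\|\le\|\nabla^2u\|/\pi\le1/(2\pi)$. Hence $\dist(\bar z,Z_c)\le1/(2\pi)+1/2<1$ for every clause. The signs of $\bar z$ therefore satisfy the formula.

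(ii) Let $\mu$ be uniform on $\{0,1\}^D$, and put $V(x)=\bigotimes_jR_x(-2\arccos x_j)$. Up to phases, the vectors $V(x)|0\rangle$ are distinct computational basis states. So every $b:\{0,1\}^D\to\{\pm1\}$ equals $\langle0|V(x)^\dagger UV(x)|0\rangle$ for a diagonal unitary $U$. The loss $\|u-b\|^2$ thus has optimum $0$ over two-pass circuits.

Choose $b$ uniformly at random. Each oracle call reveals one value of $b$. At each unqueried point, the conditional expected squared error of any output is at least $1$. At least half of the points are unqueried.
\end{proof}

\end{document}
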